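# Sparsity Lower Bound for Quantum Linear System Solvers That Read Whole Rows and Columns

Claude

*Autonomous unpublished manuscript*

## Abstract

With the standard sparse-matrix oracles, the quantum linear system (QLS) problem has query complexity $\Theta(\kappa\sqrt s\log(1/\epsilon))$, where $\kappa$ is the condition number, $s$ the sparsity and $\epsilon$ the target error. Existing lower bounds obtain the factor $\sqrt s$ by hiding one special entry in a row, so they lose this factor when a row can be read at once. We ask whether sparsity still matters when searching a row is free. We prove that $\Omega(\kappa\sqrt s\log(1/\epsilon))$ queries remain necessary when one query returns an entire row and column, and even when it returns a whole neighborhood of any fixed radius in the graph of the matrix. The bound is tight. It holds for real symmetric matrices whose entries are known in advance up to their signs. Consequently, no data structure built row by row and column by column improves the worst-case query complexity of QLS by more than a constant factor.

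## 1 Introduction

A query lower bound limits only those algorithms that use the oracle for which it was proved. For the QLS problem [1], the usual oracles return one position or one value of the matrix $A$ at a time. In this model Mori, Kikuchi, Benedetti and Rosenkranz [2] gave the lower bound $\Omega(\kappa\sqrt s)$. It was extended to $\Omega(\kappa\sqrt s\log(1/\epsilon))$ by Patel [3] and by Bravo-Prieto, Harrow and Kothari [4], who also found a matching algorithm. See also Ref. [5].

The hard matrix of Ref. [2] has a curious feature. Each row has at most four non-zero entries, and the matrix counts as $s$-sparse only because the position oracle lists $s$ candidates for them. The factor $\sqrt s$ is the cost of searching that list. The proofs in Refs. [3, 4] likewise search among $\Theta(s)$ bits that appear together in one row. These instances lose their dependence on $s$ if a whole row can be read in one query. They therefore leave open whether a better way of storing the rows and columns, such as sorted lists or the trees of Kerenidis and Prakash [6], could remove the factor $\sqrt s$. The closest result we know for a richer oracle is Rosenthal's $\Omega(\sqrt N)$ bound for implementing an $N\times N$ unitary from an oracle that prepares its columns [7]. It rests on the hardness of inverting a permutation, which disappears when rows are also available.

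Here we show that the factor cannot be removed in this way. We prove the lower bound $\Omega(\kappa\sqrt s\log(1/\epsilon))$ for an oracle that returns all rows and columns within any fixed distance of a given index. This contains the joint bound of Refs. [3–5], since such an oracle simulates the standard ones. To our knowledge, no lower bound growing with $s$ was known even for queries to one row and one column.

The hardness has a different origin from search. Given $j$, one column query prepares $\sum_i A_{ij}|i,j\rangle$. To apply $A$, the algorithm must then erase $j$, which could be any of the $s$ neighbors of $i$. We show that this erasure is expensive for a random sign matrix on a graph of large degree whose small subgraphs are all sparse. We first prove this for a problem about quantum samples. We then replace the samples by classical strings, and finally embed many copies of the resulting Boolean problem in a linear system. The last step follows the clock constructions of Refs. [1, 2] and the use of the XOR lemma in Refs. [3, 4].

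Section 2 defines the access model and a Boolean problem that we call SIGN. Section 3 bounds the query complexity of SIGN from below. Section 4 contains the main result and a consequence for block encodings, and Section 5 discusses its scope. Two auxiliary constructions are given in the appendices.

## 2 Preliminaries

We write $\|\cdot\|$ for the $\ell^2$-norm and the spectral norm, $[a]$ for $\{1,\dots,a\}$, and $\triangle$ for symmetric difference. A matrix is $s$-sparse if each row and column has at most $s$ non-zero entries. An integer $r\ge1$ is fixed throughout, and implied constants may depend on it.

**Problem 1 (Quantum linear system).** Let $A$ be $s$-sparse with $\|A\|\le1$ and $\|A^{-1}\|\le\kappa$, and let $|b\rangle$ be a state that can be prepared for free. Raise a success flag with probability at least $1/2$. Conditioned on the flag, output a state within trace distance $\epsilon$ of $|x\rangle=A^{-1}|b\rangle/\|A^{-1}|b\rangle\|$.

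This is the formulation of Ref. [4]. A solver with $\ell^2$-error $\epsilon$, as in Ref. [2], also solves it.

**Definition 1 (Neighborhood oracle).** The graph of $A$ joins distinct indices $u,v$ when $A_{uv}\ne0$ or $A_{vu}\neq0$. Let $\mathrm{Nb}_r(u)$ list the positions and values of all non-zero entries in the rows and columns whose indices are at distance less than $r$ from $u$. The radius-$r$ oracle is
$$\mathcal N_A^{(r)}:|u,z\rangle\mapsto|u,z\oplus \mathrm{Nb}_r(u)\rangle .$$

For $r=1$, a query returns row $u$ and column $u$. Two queries implement any unitary that is controlled on $u$ and determined by $\mathrm{Nb}_r(u)$. Examples are the sparse-matrix oracles for $A$ and $A^\dagger$ with canonically ordered lists, the preparation of normalized rows and columns, and the inverses of these operations.

We use two known results. Let $\mathsf Q_\eta$ denote quantum query complexity with error $\eta$.

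**Lemma 1 (XOR lemma [8, Lemma 1.2]).** Let $f$ be a partial Boolean-valued function of strings over a finite alphabet. For $n\ge1$ and $0\le\delta\le1$,
$$\mathsf Q_{(1-\delta^{n/2})/2}(\mathrm{PARITY}_n\circ f)\ge\frac{n\delta}{8000}\,\mathsf Q_{1/4}(f).$$

**Lemma 2 (Norm of a random matrix [9, Corollary 3.12]).** Let $X$ be a symmetric $J\times J$ matrix whose entries on and above the diagonal are independent and symmetrically distributed. Suppose $|X_{ij}|\le\sigma_*$ and $\sum_j\mathbb E X_{ij}^2\le\sigma^2$ for all $i$. Then $\Pr[\|X\|\ge3\sigma+t]\le J\mathrm e^{-t^2/(C\sigma_*^2)}$ for all $t\geq 0$, where $C$ is an absolute constant.

Let $d\ge256$ be a power of 4, and set
$$w=d^{2r},\qquad R=dw,\qquad L=R^3,\qquad M=L^5,\qquad J=ML. \tag{2.1}$$
All of these are fixed powers of $d$. The next lemma is proved in Appendix A.

**Lemma 3 (Locally sparse graph).** There is a simple $d$-regular graph $G=(V,E)$ with $|V|=L$ in which every set of $t$ vertices, $1\le t\le R$, spans fewer than $4t$ edges.

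Fix such a graph. For $h\in\{\pm1\}^E$, let $H(h)$ be the symmetric matrix with entry $h_{ij}/\sqrt d$ at each edge $ij$ and zeros elsewhere. Its columns are unit vectors. Let $W$ be the normalized $M\times M$ Walsh–Hadamard matrix. Given $h_1,\dots,h_M\in\{\pm1\}^E$, define
$$H_m=H(h_m),\qquad H=\bigoplus_{m=1}^M H_m,\qquad \widehat H=(W\otimes I)H(W\otimes I).$$
A *block query* takes a pair $(m,S)$, with $S\subseteq E$ and $|S|\le w$, and returns the signs of $h_m$ on $S$. It may be made in superposition.

**Problem 2 (SIGN).** The input $z$ consists of $h_1,\dots,h_M$, two strings $f^0,f^1\in\{\pm1\}^{J}$, and a string $c\in\{\pm1\}^{L^{13}}$ with mean $\bar c$. A query either is a block query or reads one sign of $f^0$, $f^1$ or $c$. Put
$$a(z)=\frac{\langle f^1,\widehat Hf^0\rangle}{J},\qquad \mathrm{val}(z)=\gamma\,a(z)+4\bar c,\qquad\gamma=\frac{\lceil \mathrm e d\rceil}{d}. \tag{2.2}$$
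Under the promise that $\|H\|\le4$ and $\mathrm{val}(z)\in\{\pm1\}$, return $\mathrm{val}(z)$.

Listing the answers to all possible queries turns $z$ into a string over a finite alphabet, so Lemma 1 applies to SIGN. The quantity $a(z)$ is a variant of Forrelation [10]. The string $c$ serves only to make the value exactly $\pm1$.

## 3 Lower bound for the SIGN problem

**Theorem 1 (Lower bound of SIGN).** For all sufficiently large $d$, $\mathsf Q_{1/4}(\mathrm{SIGN})\ge10^{-4}\sqrt d$.

### 3.1 A problem about samples

For a phase $\theta$, define the *sample*
$$\rho_\theta(h)=\frac1L\sum_{j\in V}|\chi_j\rangle\langle\chi_j|,\qquad|\chi_j\rangle=\frac{|0\rangle|j\rangle+\theta\,|1\rangle H(h)|j\rangle}{\sqrt2}. \tag{3.1}$$
We will show that learning $\theta$ takes $\Omega(\sqrt d)$ block queries, even when one sample is supplied for every block.

We purify the uniformly random string $h$ and work in its Fourier basis, as in Ref. [11]. For $F\subseteq E$, let $|F\rangle=2^{-|E|/2}\sum_h\big(\prod_{e\in F}h_e\big)|h\rangle$. The operator $\hat h_e$ of multiplication by $h_e$ maps $|F\rangle$ to $|F\triangle\{e\}\rangle$. Let $\mathcal E$ be the space with basis $|j,F\rangle$, where $j\in V$ purifies the mixture in Eq. (3.1). The joint purification of $h$ and the sample is
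$$|\Omega_\theta\rangle=\frac1{\sqrt{2L}}\sum_{j\in V}\big(|0,j\rangle|\alpha_j\rangle+\theta\,|1,j\rangle|\beta_j\rangle\big), \tag{3.2}$$
where
$$|\alpha_j\rangle=|j,\emptyset\rangle,\qquad|\beta_j\rangle=\frac1{\sqrt d}\sum_{i:\,ij\in E}|i,\{ij\}\rangle .$$
We seek an operator on $\mathcal E$ that generates the phase $\theta$ and nearly commutes with every query. It will come from orienting the following graphs.

For $S\subseteq E$, the graph $\mathcal G_S$ has vertices $(j,F)$ with $j\in V$, $F\subseteq E\setminus S$ and $|F|\le R/8$. Two vertices $(j,F)$ and $(i,F')$ are adjacent when $ij\in E$ and $F'=(F\triangle\{ij\})\setminus S$. Distinct neighbors of a vertex have distinct first coordinates.

**Lemma 4 (Bounded out-degree).** If $|S|\le w$, then $\mathcal G_S$ has an orientation with all out-degrees at most 15.

*Proof.* It suffices to show that every non-empty subgraph has a vertex of degree at most 15. We can then delete such vertices one at a time, directing their remaining edges outward.

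Suppose that some subgraph has minimum degree at least 16. We run a depth-first search in it, in the manner of Ref. [12]. Push any vertex onto a stack. Whenever $(j,F)$ is pushed, *mark* $j\in V$. If the top of the stack has a neighbor in the subgraph whose first coordinate is unmarked, push that neighbor. Otherwise pop the top and call its first coordinate *finished*.

The first coordinates on the stack form a self-avoiding path in $G$. Let $F$ and $F'$ be the sets at the two ends of the stack. Then $F\triangle F'$ consists of the edges of this path that lie outside $S$. A stack of $R/2$ vertices would give
$$|F\triangle F'|\ge R/2-1-w>R/4\ge|F|+|F'|,$$
which is impossible. So the stack always has fewer than $R/2$ vertices.

Stop when the stack is empty or $R/2$ vertices are finished. Let $u$ and $t$ be the numbers of finished and marked vertices. In either case $1\le t\le2u\le R$. Each finished vertex has at least 16 marked neighbors in $G$. The marked vertices therefore span at least $8u\ge4t$ edges, contradicting Lemma 3. ∎

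Let $P_q$ project onto the span of the vectors $|j,F\rangle$ with $|F|\le q$.

**Lemma 5 (Generator of the phase).** There is a Hermitian operator $K$ on $\mathcal E$ with the following properties.

1. $K|\alpha_j\rangle=0$ and $K|\beta_j\rangle=|\beta_j\rangle$ for all $j$.
2. For each $S$ with $|S|\le w$, there is an operator $K_S$ that commutes with all $\hat h_e$, $e\in S$, and satisfies $\|(K-K_S)P_{R/8-2}\|\le256/\sqrt d$.

*Proof.* Orient $\mathcal G_\emptyset$ by Lemma 4. Then redirect each edge whose two sets both have size at most 2 toward the smaller set. A vertex gains at most two outgoing edges, so out-degrees are now at most 17. Define $D|x\rangle=\sum_{x\to y}|y\rangle$ on the vertices of $\mathcal G_\emptyset$, and let $D$ vanish on the other basis vectors. Put $K=D^\dagger D/d$.

After the redirection, $(j,\emptyset)$ has only incoming edges. The only outgoing edge of $(i,\{ij\})$ leads to $(j,\emptyset)$. Hence
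$$D|\alpha_j\rangle=0,\qquad D|\beta_j\rangle=\sqrt d\,|\alpha_j\rangle,\qquad D^\dagger|\alpha_j\rangle=\sqrt d\,|\beta_j\rangle,$$
which proves the first property.

For the second, orient $\mathcal G_S$ by Lemma 4 and define
$$D_S|j,F\rangle=\sum_i|i,F\triangle\{ij\}\rangle ,$$
where the sum is over those $i$ for which $(j,F\setminus S)\to(i,(F\triangle\{ij\})\setminus S)$ is an arc. This condition does not involve $F\cap S$. Therefore $D_S$, and with it $K_S=D_S^\dagger D_S/d$, commutes with $\hat h_e$ for every $e\in S$.

Every edge of $\mathcal G_\emptyset$ projects to an edge of $\mathcal G_S$. Thus $\tilde D=P_{R/8}D_SP_{R/8}$ is the matrix of a second orientation of $\mathcal G_\emptyset$, with out-degrees at most 15. An edge at $x$ on which the two orientations disagree leaves $x$ in one of them. So each vertex meets at most $17+15=32$ such edges, and $D-\tilde D$ has at most 32 entries $\pm1$ in each row and column.

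The norm of a matrix is at most the geometric mean of its largest absolute row and column sums. Hence
$$\|D-\tilde D\|\le32,\qquad\|D\|\le\sqrt{17d},\qquad\|\tilde D\|\le\sqrt{15d}.$$
Since $D_S$ changes $|F|$ by one, $K_S$ agrees with $\tilde D^\dagger\tilde D/d$ on the range of $P_{R/8-2}$. It follows that
$$\|(K-K_S)P_{R/8-2}\|\le\frac{(\|D\|+\|\tilde D\|)\,\|D-\tilde D\|}{d}\le\frac{256}{\sqrt d}.\qquad∎$$

The next step is a differential form of the adversary argument [13].

**Lemma 6 (Lower bound with samples).** Let $h_1,\dots,h_M$ be independent and uniform. Suppose an algorithm receives $\bigotimes_m\rho_\theta(h_m)$ and makes $T\le\sqrt d$ block queries. Then its average acceptance probabilities for $\theta=1$ and $\theta=-1$ differ by at most $1024\pi T/\sqrt d$.

*Proof.* Put $\theta=\mathrm e^{i\varphi}$ and purify the algorithm. Its initial state is $|\Omega_\theta\rangle^{\otimes M}$ together with ancillas. Let $|\Psi_t\rangle$ be the state after $t$ queries. Let $\mathcal K=\sum_mK^{(m)}$, where $K^{(m)}$ is $K$ acting on the $m$-th copy of $\mathcal E$. Define
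$$|\eta_t\rangle=(\partial_\varphi-i\mathcal K)|\Psi_t\rangle .$$
By Eq. (3.2) and Lemma 5, $|\eta_0\rangle=0$. The algorithm's own unitaries commute with $\mathcal K$, so a query $\mathcal O$ gives
$$\|\eta_{t+1}\|\le\|\eta_t\|+\|[\mathcal K,\mathcal O]\Psi_t\|. \tag{3.3}$$

Write $\mathcal O=\sum_{m,S}|m,S\rangle\langle m,S|\otimes\mathcal O_{m,S}$. The unitary $\mathcal O_{m,S}$ acts on the purifying registers only through the operators $\hat h_e$ of block $m$ with $e\in S$. Hence
$$[\mathcal K,\mathcal O_{m,S}]=[K^{(m)}-K_S^{(m)},\mathcal O_{m,S}].$$
Throughout the computation, each block is supported on sets with $|F|\le1+Tw\le R/8-2$. Different addresses $(m,S)$ are orthogonal, so Lemma 5 bounds the last term of Eq. (3.3) by $512/\sqrt d$. Thus $\|\eta_T\|\le512T/\sqrt d$.

The acceptance projector $\Pi$ commutes with $\mathcal K$, so $\langle\Psi_T|\Pi\mathcal K|\Psi_T\rangle$ is real. Therefore
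$$\big|\partial_\varphi\langle\Psi_T|\Pi|\Psi_T\rangle\big|=2\,\big|\mathrm{Re}\langle\Psi_T|\Pi|\eta_T\rangle\big|\le1024\,T/\sqrt d .$$
Integrating over $\varphi\in[0,\pi]$ proves the lemma. ∎

### 3.2 From samples to strings

For $\theta=\pm1$, we generate $f^0,f^1$ by rounding correlated Gaussians, as Raz and Tal did for Forrelation [14]. Let $\xi^0\in\mathbb R^J$ be standard Gaussian and put $\xi^1=\theta\widehat H\xi^0$. Given these vectors, choose all the signs independently with
$$\mathbb E f^\sigma_u=\sin\xi^\sigma_u\qquad(\sigma\in\{0,1\},\ u\in[M]\times V). \tag{3.4}$$

Each coordinate of $\xi^\sigma$ is a sum of small contributions from all $M$ blocks. This allows us to simulate the strings from the samples. The proof uses Lindeberg's replacement method, in the spirit of the quantum central limit theorem [15].

**Lemma 7 (Simulation by samples).** Consider an algorithm that makes $T$ block queries and $T$ queries to $f^0,f^1$. There is an algorithm that makes only the $T$ block queries, receives $\bigotimes_m\rho_\theta(h_m)$, and has the following property. For all $h_1,\dots,h_M$ and $\theta=\pm1$, its acceptance probability is within $16T^3/L$ of that of the first algorithm averaged over $f^0,f^1$.

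*Proof.* Fix $h_1,\dots,h_M$ and $\theta$. Write $(W\otimes I)\xi^0=(g_1,\dots,g_M)$ and $\zeta_m=(g_m,\theta H_mg_m)\in\mathbb R^{2L}$. The vectors $\zeta_m$ are independent centered Gaussians with covariance
$$\Sigma_m=\begin{pmatrix}I&\theta H_m\\ \theta H_m&H_m^2\end{pmatrix}=2L\,\rho_\theta(h_m). \tag{3.5}$$
Abbreviate $k=(\sigma,j)$ and $\xi_{y,k}=\xi^\sigma_{(y,j)}$. Then $\xi_{y,k}=\sum_mW_{ym}\zeta_{m,k}$.

We may take the queries to $f^0,f^1$ to be controlled phase queries. Give each address $(y,k)$ a private qubit in the state $|0\rangle$. Replace its sign by the following reflection on that qubit, where $X,Y,Z$ are Pauli matrices:
$$\sin(\xi_{y,k})Z+\cos(\xi_{y,k})X=X\mathrm e^{-i\xi_{y,k}Y}.$$
These reflections commute with the whole circuit. Measuring them at the start would produce independent signs with the means in Eq. (3.4). So the replacement leaves the acceptance probability unchanged. A query is now a fixed unitary times $\prod_m\exp(i\Xi_m/\sqrt M)$, where
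$$\Xi_m=-\sum_{y,k}\sqrt M\,W_{ym}\,|y,k\rangle\langle y,k|\otimes Y_{y,k}\otimes\zeta_{m,k}.$$
Controls are handled by a null address on which these operations act trivially.

The simulator enlarges the space of the $m$-th sample by one basis vector $|\bot\rangle$. It runs the same circuit, with each number $\zeta_{m,k}$ replaced by the operator
$$\hat\zeta_{m,k}=\sqrt{2L}\,\big(|k\rangle\langle\bot|+|\bot\rangle\langle k|\big)$$
on that sample. These operators do not depend on the input, so they cost no queries. Since $\Sigma_m$ is real and symmetric, Eq. (3.5) gives
$$\mathrm{Tr}[\rho_\theta(h_m)\hat\zeta_{m,k}]=0,\qquad\mathrm{Tr}[\rho_\theta(h_m)\hat\zeta_{m,k}\hat\zeta_{m,k'}]=(\Sigma_m)_{kk'}. \tag{3.6}$$

We carry out the replacement one block at a time. At step $m$, let $p(\lambda)$ be the average acceptance probability when every factor $\exp(i\Xi_m/\sqrt M)$ is changed to $\exp(i\lambda\Xi_m)$. Let $\hat p(\lambda)$ be the same quantity with $\hat\zeta_m$ in place of $\zeta_m$. No other part of the circuit involves $\zeta_m$ or the $m$-th sample. So the derivatives of orders 0, 1 and 2 at $\lambda=0$ depend on them only through first and second moments. By Eq. (3.6), these derivatives agree for $p$ and $\hat p$.

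Each acceptance probability contains $2T$ exponentials, so its third derivative is at most $(2T)^3\,\mathbb E\|\Xi_m\|^3$ in absolute value. In the operator version, $\|\Xi_m\|=\sqrt{2L}$. In the Gaussian version, $\|\Xi_m\|\le\|\zeta_m\|$ and $\mathbb E\|\zeta_m\|^4\le3(\mathrm{Tr}\,\Sigma_m)^2$, whence $\mathbb E\|\Xi_m\|^3\le3(2L)^{3/2}$. Taylor's theorem gives
$$|p(M^{-1/2})-\hat p(M^{-1/2})|\le\frac{(2T)^3}{6M^{3/2}}\cdot4(2L)^{3/2}\le\frac{16\,T^3L^{3/2}}{M^{3/2}}.$$
Summing over the $M=L^5$ blocks proves the lemma. ∎

**Lemma 8 (Concentration of the value).** Let $h_1,\dots,h_M$ be independent and uniform, and draw $f^0,f^1$ by Eq. (3.4). With probability $1-o(1)$ as $d\to\infty$, we have $\|H\|\le4$ and $|\gamma a-\theta|\le4/d$.

*Proof.* Lemma 2 gives $\|H\|\le4$ except with probability $J\mathrm e^{-d/C}=o(1)$. Fix such an $H$.

The entries of $W$ are $\pm M^{-1/2}$ and the diagonal of $H^2$ is 1. Hence $|\widehat H_{uv}|\le d^{-1/2}$ and $(\widehat H^2)_{uu}=1$. Thus $\xi^1_u$ and $\xi^0_v$ are standard Gaussians with covariance $\theta\widehat H_{uv}$, and
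$$\mathbb E[\sin\xi^1_u\sin\xi^0_v]=\mathrm e^{-1}\sinh(\theta\widehat H_{uv}).$$
It follows that
$$\mathbb E\,a=\frac{\theta}{\mathrm eJ}\sum_{u,v}\widehat H_{uv}\sinh\widehat H_{uv}.$$
We have $\sum_{u,v}\widehat H_{uv}^2=J$, and $0\le x\sinh x-x^2\le x^4/5$ for $|x|\le1$. Therefore $|\mathbb E\,a-\theta/\mathrm e|\le1/(2d)$.

Given $\xi^0$, averaging first over $f^1$ and then over $f^0$ bounds the variance of $a$ by $2\|\widehat H\|^2/J\le32/J$. The conditional mean of $a$ is $J^{-1}\langle\sin(\theta\widehat H\xi^0),\widehat H\sin\xi^0\rangle$, with the sine applied entrywise. Its gradient in $\xi^0$ has norm at most $(16+4)/\sqrt J$. By the Gaussian Poincaré inequality, its variance is at most $400/J$.

So $\mathrm{Var}\,a\le432/J$. Chebyshev's inequality gives $|a-\theta/\mathrm e|\le1/d$ except with probability $O(d^2/J)$. Finally, $\gamma\le3$ and $|\gamma/\mathrm e-1|\le1/d$, which gives the claim. ∎

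*Proof of Theorem 1.* Split the positions of $c$ into $d$ groups of equal size, and fix a string $c^*$ that sums to zero on each group. By changing $c^*$ within any one group, we can make $4\bar c$ equal to any multiple of $8L^{-13}$ in $[-4/d,4/d]$. The number $\gamma a$ is always a multiple of $(d^{3/2}JM)^{-1}$, and hence of $8L^{-13}$.

For $\theta=\pm1$, draw the $h_m$ and $f^0,f^1$ as in Lemma 8. If $|\gamma a-\theta|\le4/d$, choose a uniformly random group and change $c^*$ within it so that $\mathrm{val}(z)=\theta$. Otherwise put $c=c^*$. With probability $1-o(1)$, the input satisfies the promise and has value $\theta$. So a $T$-query algorithm with error $1/4$ distinguishes the two distributions with a gap of at least $1/2-o(1)$ in acceptance probability.

We may assume $T\le\sqrt d$. Split each query into three controlled queries, one each for the blocks, for $f^0,f^1$, and for $c$.

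For fixed $h_m$ and $f^0,f^1$, the string $c$ differs from $c^*$ only within one uniformly random group out of $d$. By the hybrid argument of Ref. [16], replacing $c$ by $c^*$ changes the average acceptance probability by at most $2T/\sqrt d$. Next, Lemma 7 replaces $f^0,f^1$ by samples. Lemma 6 then applies, and
$$\frac12-o(1)\le\frac{4T}{\sqrt d}+\frac{32T^3}{L}+\frac{1024\pi T}{\sqrt d}.$$
The middle term is $o(1)$, so $T\ge10^{-4}\sqrt d$ for large $d$. ∎

## 4 Lower bound in condition number, sparsity and target error

We now reduce $\mathrm{PARITY}_n\circ\mathrm{SIGN}$ to the QLS problem.

**Theorem 2 (Lower bound of QLS with neighborhood queries).** For every $r\ge1$ there is a constant $\kappa_r$ with the following property. For all $\kappa\ge\kappa_r$, $s\ge2$ and $0<\epsilon\le1/11$, Problem 1 requires
$$\Omega(\kappa\sqrt s\log(1/\epsilon))$$
queries to $\mathcal N^{(r)}_A$. This holds for real symmetric matrices with dyadic entries and dimension $\mathrm{poly}(s)\,\kappa\log(1/\epsilon)$, even when $|b\rangle$ and all absolute values $|A_{uv}|$ are fixed and known.

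The algorithm of Ref. [4, Theorem 4] uses $O(\kappa\sqrt s\log(1/\epsilon))$ sparse-matrix queries, each of which costs at most two queries to $\mathcal N_A^{(1)}$. The bound is therefore tight for every $r$.

*Proof.* Suppose first that $s$ is large, and let $d$ be the largest power of 4 with $d+1\le s$.

We begin by writing $\mathrm{val}(z)$ as a product of boundedly many sparse matrices. Let $\mathbf u$ and $\mathbf u'$ be the uniform unit vectors of dimensions $J$ and $L^{13}$. Then
$$a(z)=\mathbf u^{\mathsf T}\mathrm{diag}(f^1)\,(W\otimes I)\,H\,(W\otimes I)\,\mathrm{diag}(f^0)\,\mathbf u,\qquad\bar c=\mathbf u'^{\mathsf T}\mathrm{diag}(c)\,\mathbf u'.$$
Each uniform vector is a product of $O(r)$ isometries of the form $I\otimes d^{-1/2}(1,\dots,1)^{\mathsf T}$. The matrix $W\otimes I$ is a product of $O(r)$ matrices, each applying a $d\times d$ Hadamard matrix to one tensor factor.

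Insert $r$ identity matrices before, and another $r$ after, each of $\mathrm{diag}(f^0)$, $\mathrm{diag}(f^1)$, $\mathrm{diag}(c)$ and $H$. Pad the two products with identities to equal length and take their direct sum, factor by factor. Add the first factor $\frac18(1,1)^{\mathsf T}$ and the last factor $8(\gamma,4)$.

This gives $\ell=O(r)$ rectangular $d$-sparse matrices $G_1,\dots,G_\ell$ with $G_\ell\cdots G_1=\mathrm{val}(z)$. Their entries are dyadic, with absolute values independent of $z$. The last factor has norm at most 40, the factor containing $H$ has norm at most 4, and all others are contractions. Under the promise we therefore have
$$\|G_t\cdots G_1\|\le1,\qquad\|G_t\cdots G_{t'}\|\le160\qquad(1\le t'\le t\le\ell). \tag{4.1}$$

For bounded $s$, we replace SIGN by the problem of reading one hidden sign, whose complexity is $1=\Omega(\sqrt s)$. We take $d=1$, and use as factors that sign with $r$ scalars 1 on either side. The rest of the proof is the same.

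Choose $\mu$ so that $1-\mu$ is a power of 2 in $[10240/\kappa,\,20480/\kappa)$, and set
$$n=\left\lfloor\frac{\ln(1/(6\epsilon))}{2\ell\ln(1/\mu)}\right\rfloor,\qquad\tau=n\ell+\frac1{1-\mu}. \tag{4.2}$$
For $\epsilon\le1/11$ we have $\ln(1/(6\epsilon))\ge\frac14\ln(1/\epsilon)$. Hence, if $\kappa_r$ is large enough,
$$n=\Theta(\kappa\log(1/\epsilon)),\qquad2^{-n/2}\le\epsilon/2 .$$

Given inputs $z_1,\dots,z_n$, let $B_1,\dots,B_\tau$ list the factors for $z_1$, then those for $z_2$, and so on, followed by scalars 1. Let $B_t$ map the space $\mathcal H_{t-1}$ to $\mathcal H_t$. When $\mathcal H_t$ is one-dimensional, denote its basis vector by $|t\rangle$. We also use a reference space with basis $|t\rangle_{\rm ref}$, $0\le t\le\tau$.

On the direct sum of all these spaces, let $B$ act as $B_t$ on $\mathcal H_{t-1}$ and map $|t-1\rangle_{\rm ref}$ to $|t\rangle_{\rm ref}$, for $t\in[\tau]$. Let it vanish on $\mathcal H_\tau$ and $|\tau\rangle_{\rm ref}$. Define
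$$A=\frac{I-\mu B}{64},\qquad|b\rangle=\frac{|0\rangle+|0\rangle_{\rm ref}}{\sqrt2}. \tag{4.3}$$
The matrix $A$ is $(d+1)$-sparse and has the stated dimension. Since $\|B\|\le40$, we have $\|A\|\le1$.

The complete product for any one input is $\pm1$. Together with Eq. (4.1), this bounds every product of consecutive factors $B_t$ by 160. Hence $\|B^k\|\le160$ for all $k$, and
$$\|A^{-1}\|\le64\sum_{k\ge0}\mu^k\|B^k\|\le\frac{10240}{1-\mu}\le\kappa .$$

The solution is
$$|x\rangle\propto\sum_{t=0}^\tau\mu^t\big(|v_t\rangle+|t\rangle_{\rm ref}\big),\qquad|v_t\rangle=B_t\cdots B_1|0\rangle .$$
By Eq. (4.1), $\|v_t\|\le1$. For $t\ge n\ell$ we have $|v_t\rangle=\omega|t\rangle$, where $\omega=\prod_{i=1}^n\mathrm{val}(z_i)$ is the required parity.

Let $\Lambda$ be the observable that exchanges $|t\rangle$ and $|t\rangle_{\rm ref}$ for $t\ge n\ell$ and is zero elsewhere. By Eq. (4.2),
$$\omega\,\langle x|\Lambda|x\rangle=\frac{2\sum_{t=n\ell}^\tau\mu^{2t}}{\sum_{t=0}^\tau\mu^{2t}(1+\|v_t\|^2)}\ge\frac{\mu^{2n\ell}}2\ge3\epsilon .$$
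A trace-distance error of $\epsilon$ changes this expectation by at most $2\epsilon$.

Run the solver and measure $\Lambda$. Output the outcome if the flag is raised and the outcome is $\pm1$, and output a random sign otherwise. This returns $\omega$ with probability at least
$$\frac12+\frac\epsilon4\ge\frac{1+2^{-n/2}}2 .$$
By Lemma 1 with $\delta=1/2$ and Theorem 1, doing so requires $\Omega(n\sqrt d)$ queries to $z_1,\dots,z_n$. Appendix B implements $\mathcal N_A^{(r)}$ with two such queries. The solver therefore makes $\Omega(n\sqrt d)=\Omega(\kappa\sqrt s\log(1/\epsilon))$ queries.

Finally, replace $A$ by $\begin{pmatrix}0&A\\A^{\mathsf T}&0\end{pmatrix}$ and $|b\rangle$ by $(|b\rangle,0)$. This matrix is symmetric, has the same sparsity and singular values, and gives the solution $(0,|x\rangle)$. Each of its radius-$r$ neighborhoods is determined by one radius-$r$ neighborhood of $A$, so the bound carries over. ∎

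**Corollary 1 (Lower bound of block encoding).** Suppose that a circuit with $T$ queries to $\mathcal N^{(r)}_A$ has the following property for every $s$-sparse $A$ with $\|A\|\le1$. It block-encodes $\tilde A/\alpha$, where $\alpha\ge1$ and $\|\tilde A-A\|\le1/(100\kappa_r)$. Then $\alpha T=\Omega(\sqrt s)$.

*Proof.* Take the instances of Theorem 2 with $\kappa=\kappa_r$ and $\epsilon=1/11$. Then $\|\tilde A^{-1}\|\le2\kappa_r$. The identity $\tilde A^{-1}-A^{-1}=\tilde A^{-1}(A-\tilde A)A^{-1}$ shows that the two normalized solutions are within distance $1/25$.

The solver of Ref. [17, Theorem 11] has success probability at least $1/2$ and makes $O(\kappa'\log(1/\epsilon'))$ calls to a block encoding, where $\kappa'$ bounds the inverse norm of the encoded matrix and $\epsilon'$ is the error. Taking $\kappa'=2\alpha\kappa_r$ and $\epsilon'=1/25$ solves our instances with $O(\alpha T)$ queries. The claim follows from Theorem 2. ∎

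This is also tight. Row and column state preparation gives $\alpha=\sqrt s$ with $T=O(1)$; see Refs. [6] and [4, Section 2.1].

## 5 Discussion

Theorem 2 applies to every input model whose operations are each determined by a bounded-radius neighborhood together with the absolute values of all the entries. This includes sorted lists, tables of partial sums, row and column norms, and the data structure of Ref. [6]. It also includes tables produced by any fixed number of rounds of local computation on the graph of $A$. In the worst case, none of them saves more than a constant factor over reading one entry at a time.

The theorem does not cover preprocessing that combines signs from the whole matrix, or a radius that grows with the parameters. Our instances also have dimension a large power of $s$. We have not optimized this power, but Lemma 4 does need a locally sparse graph. For dense $N\times N$ matrices with constant $\kappa$ and $\epsilon$, padding our instances gives a lower bound of $N^{\Omega(1)}$ row and column queries. Whether the exponent is $1/2$ in that case remains open.

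## Appendix A: Proof of Lemma 3

Put $q=L/(2d)$. Replace each vertex of the complete bipartite graph $K_{d,d}$ by $q$ vertices, and each edge by an independent uniformly random perfect matching. The result is a simple $d$-regular graph on $L$ vertices.

Fix a set of $t\le R$ vertices and $4t$ pairs within it. Each matching has at most $t\le q/2$ edges in this set. Exposing the pairs one at a time shows that all of them are edges with probability at most $(2/q)^{4t}$. The probability that some set of $t$ vertices spans at least $4t$ edges is therefore at most
$$L^t\left(\frac{\mathrm et}{4}\right)^{4t}\left(\frac{4d}{L}\right)^{4t}=\left(\frac{\mathrm e^4t^4d^4}{L^3}\right)^t\le\left(\frac{\mathrm e^4}{R}\right)^t .$$
Since $R\ge256$, the sum over $t\ge1$ is less than 1. ∎

## Appendix B: Construction of the oracle

Consider the matrix $A$ of Eq. (4.3). Its graph and the absolute values of its entries do not depend on the input, so only the signs have to be supplied. Group the input-dependent entries into *components*. A component is either one diagonal entry of $\mathrm{diag}(f^0)$, $\mathrm{diag}(f^1)$ or $\mathrm{diag}(c)$, or one block $H_m$, for one of the $n$ inputs. For bounded $s$, it is one hidden sign.

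Each factor containing a component is flanked by its own $r$ identity factors on both sides. A path between two components must traverse $r$ identity edges on leaving the first, and $r$ more on entering the second. Distinct components are therefore at distance at least $2r$. Every entry listed in $\mathrm{Nb}_r(u)$ has an endpoint within distance $r-1$ of $u$. Hence $\mathrm{Nb}_r(u)$ meets at most one component.

If that component is a single sign, one query to the input determines $\mathrm{Nb}_r(u)$. Suppose instead that it is a block $H_m$. The graph of $A$ has degree at most $2d$, so $\mathrm{Nb}_r(u)$ contains at most
$$\sum_{i=1}^r(2d)^i\le d^{2r}=w$$
off-diagonal entries. One block query returns all the signs among them.

In both cases the address of the required query is a known function of $u$. We compute this address, make the query, add $\mathrm{Nb}_r(u)$ to the output register, and uncompute. This implements $\mathcal N_A^{(r)}$ exactly with two queries.
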